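# Convergence Conditions for an Adapting All-Pay Bucket Brigade in Rule Based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Westerdale proved that the bucket brigade converges on a fixed Markov chain, leaving adaptation and rule based systems open. We treat both, for a bucket brigade in which every matching rule pays and the cash itself chooses the actions. The task is a finite Markov decision process with positive payoffs, some discounting, unique optimal actions, and a strongly connected chain under every policy. The rules may overlap, but the correct ones must be able to represent the optimal values nearly enough. Under any one of three further conditions, the system makes a last mistake and acts optimally forever after, with probability tending to 1 as the constant step size goes to zero. No separation of time scales is needed.

**More Detailed Abstract**

A rule matches some states and backs one action in each. Its only adjustable parameter is its cash. Actions are drawn in proportion to the cash backing them. Every matching rule pays proportion $\varepsilon$ of its cash. The discounted proceeds, with $\varepsilon$ times the payoff, go to the backers of the previous action.

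A rule is *correct* if it backs only optimal actions, and *wrong* otherwise. Under the assumptions above, we prove that the wrong rules lose all their cash and mistakes stop, with probability tending to 1, in each of these cases.

(a) Every state-action pair is a rule, these rules start with little cash, and any other rules start with sufficiently less.

(b) The task runs in stages and each rule matches states of one stage only. Overlaps within a stage and the positive initial cash are arbitrary.

(c) The wrong rules start with sufficiently little cash. Overlaps and cycles are arbitrary.

For the averaged dynamics we prove more. With one rule per state-action pair and little initial cash, convergence holds at any rates of evaluation and adaptation whose integrals diverge. In case (b), suppose $J$ of the $M$ rules are correct and represent the values exactly, and each rule starts with cash $1/M$. Then the total loss over all time is $O(J\log M)$. A two-state example shows that the averaged dynamics can converge to the worst policy when none of (a), (b), (c) holds.

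## 1 Basic Definitions

### 1.1 Introduction

Holland [10] proposed the bucket brigade so that a population of overlapping rules could improve its behavior through local payments. Westerdale [14] proves convergence when cash sits on states and the transition probabilities are frozen. He notes that a proof is lacking even for slow adaptation, and that rule based systems bring further errors.

There are two difficulties. When cash drives behavior, the chain changes on the same time scale as its value estimates. And an overgeneral rule can live on its earnings in one state while doing harm in another [12].

We study a variant for which both difficulties can be handled. It resembles Wilson's ZCS [17], which also chooses actions by roulette wheel and taxes the losers. Here winners and losers pay at the same rate, all payments enter the bucket, and receipts are shared in proportion to cash. Subsection 4.3 shows why the losers must pay.

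The closest earlier convergence results are these.

- Wheeler and Narendra [15] obtain near optimal control with one learning automaton per state. Their automata use payoffs accumulated between visits, not bootstrapped values.
- Konda and Borkar [11] prove actor-critic convergence with an actor asymptotically slower than the critic.
- The single time scale analyses [5, 6, 13] require the critic to be sufficiently fast relative to the actor, and reach stationary points or their neighborhoods.
- For economies of rules, Baum [1] gives design principles and experiments, and Chang et al. [4] show that optimal behavior is an equilibrium of a suitable auction.

We know of no earlier proof that a bucket brigade with overlapping rules, choosing its own actions, converges to optimal multi-step behavior.

Several tools are borrowed. The solvency condition in subsection 2.5 is the one Williams and Baird [16] used for asynchronous policy iteration. Our function $L$ is the relative entropy familiar from population dynamics [9] and from prediction with specialists [7]. Lemma 5 is Poisson equation averaging [2]. The good and bad epochs of subsection 3.3 are adapted from [14]. The inequality that joins these tools is Lemma 2, which comes from conservation of cash.

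### 1.2 Tasks and Values

A *task* has $N$ states and $A\ge2$ actions. Action $a$ in state $i$ yields payoff $m_{ia}$ and leads to state $j$ with probability $P^a_{ij}$. Each state has a discount $\gamma_j\in[0,1]$. We assume the following throughout.

> **Task Assumptions:**
> 1. $0<m_-\le m_{ia}\le m_+$ for all $i,a$.
> 2. At least one $\gamma_j$ is less than 1.
> 3. Every deterministic policy gives a strongly connected chain.
> 4. Each state has a unique optimal action.

Ordinary discounting has all $\gamma_j$ equal. Undiscounted episodes have $\gamma_j=0$ at starting states and $\gamma_j=1$ elsewhere.

A randomized policy $\pi$ gives a strongly connected matrix $P^\pi$ with stationary vector $p$. This vector depends smoothly on $\pi$, so all its entries are at least some $p_{\min}>0$. For a vector $v$, define
$$Q_{ia}(v)=m_{ia}+\sum_jP^a_{ij}\gamma_jv_j .$$
Every matrix $(P^\pi_{ij}\gamma_j)$ has spectral radius below 1. It follows [3, chapter 2] that $c_i=\max_aQ_{ia}(c)$ has exactly one solution $c$, the vector of *optimal values*.

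The *gap* of an action is $d_{ia}=c_i-Q_{ia}(c)$. An action is *optimal* if its gap is zero, and taking any other action is a *mistake*. Let $\Delta$ be the smallest positive gap.

A star refers to the optimal policy, as in $P^*$, $p^*$, $m^*_i$ and $Q^*_i$. Norms are maximum norms. Unless we say otherwise, $C$ denotes a constant that depends only on the task and may change from line to line.

### 1.3 Rules and Cash

There are $M$ rules. Rule $k$ *matches* a nonempty set of states, with indicator $\chi_k$. In each matched state $i$ it *backs* one action $k(i)$. Its cash is $x_k$.

Let $u_{ia}$ be the total cash backing action $a$ in state $i$, and put
$$v_i=\sum_au_{ia},\qquad \pi_{ia}=u_{ia}/v_i,\qquad \bar Q_i=\sum_a\pi_{ia}Q_{ia}.$$
From now on $Q$ is evaluated at this $v$, and $p$ belongs to this $\pi$. They are smooth functions on the set $\Omega$ of vectors $x\ge0$ with every $v_i>0$.

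> **Cash Change Description:**
> In state $i$, draw action $a$ with probability $\pi_{ia}$, and observe the next state $j$.
> (1) Every rule matching $j$ pays proportion $\varepsilon$ of its cash. This collects $\varepsilon v_j$.
> (2) Proportion $\gamma_j$ of the collection, together with $\varepsilon m_{ia}$, is divided among the backers of $a$ in $i$, in proportion to their cash.

The step size $\varepsilon\in(0,1)$ is constant. All amounts are computed from the cash before the step, so
$$x_k\ \longleftarrow\ x_k\Big(1-\varepsilon\chi_k(j)+\varepsilon\,\mathbf 1[k\text{ backs }a\text{ in }i]\,\frac{m_{ia}+\gamma_jv_j}{u_{ia}}\Big).\tag{1}$$
The total cash changes by exactly $\varepsilon m_{ia}-\varepsilon(1-\gamma_j)v_j$. We call (1) the *probabilistic bucket brigade*.

### 1.4 Adequate Rule Sets

A rule is *correct* if every action it backs is optimal, and *wrong* otherwise. Write $y$ for the total cash of the wrong rules.

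The rule set is *$\eta$-adequate* if there is a cash vector $x^\circ\ge0$, zero on wrong rules, whose state totals $b_i=\sum_k\chi_k(i)x^\circ_k$ satisfy $\|b-c\|\le\eta$. The system is not told $x^\circ$ or which rules are correct.

For example, the rule set is 0-adequate if some of its correct rules partition the states into sets of constant optimal value. Adding further rules, however bad, preserves adequacy.

We always assume $\eta\le m_-/4$. With $\mu=m_-/2$, every $b_i$ and every $Q_{ia}$ is then at least $\mu$. Define
$$\varphi(z)=z-1-\log z\ \ge 0,\qquad L(x)=\sum_{k:\,x_k^\circ>0}x^\circ_k\,\varphi(x_k/x_k^\circ)+\sum_{k:\,x^\circ_k=0}x_k .$$

## 2 Deterministic Bucket Brigade Convergence

### 2.1 The Averaged Equation

Given the cash and the current state $i$, the expected change in $x_k$ is $\varepsilon x_kr_k(x,i)$, where
$$r_k(x,i)=\chi_k(i)\frac{Q_{i,k(i)}}{v_i}-\sum_jP^\pi_{ij}\chi_k(j).$$
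Averaging over $p$ gives the *deterministic bucket brigade*
$$\dot x_k=x_k\,r_k(x),\qquad r_k(x)=\sum_ip_i\,\chi_k(i)\Big(\frac{Q_{i,k(i)}}{v_i}-1\Big).\tag{2}$$
One unit of its time corresponds to $1/\varepsilon$ steps. A dot always means a derivative along (2).

Since $p$ is stationary,
$$\sum_k\dot x_k=\sum_ip_i(\bar Q_i-v_i)\le m_+-\sum_ip_i(1-\gamma_i)v_i .\tag{3}$$
Also $r_k\ge-1$. So solutions stay in $\Omega$ for all time and depend continuously on their starting points. Positive cash stays positive, and zero cash stays zero.

We have $\dot L=\sum_k(x_k-x^\circ_k)r_k$. Because $x^\circ$ uses only correct rules, this gives
$$-\dot L=\sum_ip_i\Big(\frac{b_iQ_i^*}{v_i}-b_i-\bar Q_i+v_i\Big).\tag{4}$$

### 2.2 A Box

Define $S(x)=\sum_kx_k-\sum_i\log v_i$.

**Lemma 1** *There is a number $S_0$, depending only on the task, such that $\dot S\le-1$ wherever $S\ge S_0$. The set $\{S\le S_0+2\}$ is compact in $\Omega$. On it, $v$ lies in a box $[v_-,v_+]^N$ with $v_->0$ that depends only on the task.*

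**Proof:** In (2), keep only the income from state $i$, and sum over the rules matching $i$. This gives $\dot v_i\ge p_i\bar Q_i-v_i$. With (3),
$$\dot S\le m_++N-\sum_ip_i\big((1-\gamma_i)v_i+\bar Q_i/v_i\big).$$

Suppose $\dot S>-1$. Then every $(1-\gamma_i)v_i$ and every $\bar Q_i/v_i$ is at most $C$. In particular $v_i\ge m_-/C$.

Choose in each state an action of probability at least $1/A$. If that action can lead from $i$ to $j$, then $\gamma_jv_j\le Cv_i$, and so $v_j\le C+Cv_i$. The chosen actions give a strongly connected chain, and $v$ is bounded at a state whose discount is below 1. Hence all $v_j\le C$. Since $\sum_kx_k\le\sum_iv_i$, we get $S<S_0$ for a suitable $S_0$.

The remaining claims follow from $S\ge\sum_i(v_i/N-\log v_i)$ and $x_k\le\|v\|$. ■

So every solution enters $\{S\le S_0\}$ and stays there.

### 2.3 The Conservation Inequality

For positive vectors $u\le v$, with $Q^*$ evaluated at $v$, define
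$$G(u,v)=\sum_ip^*_i\Big(\frac{b_iQ_i^*}{u_i}-b_i-Q^*_i+v_i\Big).$$

**Lemma 2** *For all such $u$ and $v$,*
$$G(u,v)\ \ge\ \mu\sum_ip^*_i\,\varphi(Q_i^*/u_i)-4\eta^2/m_- .$$

**Proof:** Since $u_i\le v_i$,
$$\frac{b_iQ^*_i}{u_i}-b_i\ \ge\ b_i\varphi\Big(\frac{Q_i^*}{u_i}\Big)+b_i\log\frac{Q^*_i}{b_i}-b_i\log\frac{v_i}{b_i}.$$

Put $m^\circ_i=b_i-\sum_jP^*_{ij}\gamma_jb_j$. Then $|m_i^\circ-m^*_i|\le2\eta$, so $m_i^\circ>0$. The weights $m^\circ_i/b_i$ and $P^*_{ij}\gamma_jb_j/b_i$ sum to 1. Concavity of the logarithm therefore gives
$$b_i\log\frac{Q_i^*}{b_i}\ \ge\ m^\circ_i\log\frac{m_i^*}{m^\circ_i}+\sum_jP^*_{ij}\gamma_jb_j\log\frac{v_j}{b_j}.$$

Stationarity of $p^*$ gives the cash balance identity
$$\sum_ip^*_i(v_i-Q^*_i)=\sum_ip^*_i\big((1-\gamma_i)(v_i-b_i)+m_i^\circ-m^*_i\big).$$
Combine the three displays, using stationarity once more. The result is
$$G\ \ge\ \sum_ip_i^*\Big(b_i\varphi(Q^*_i/u_i)+(1-\gamma_i)b_i\varphi(v_i/b_i)-m_i^\circ\varphi(m^*_i/m_i^\circ)\Big).$$
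The middle term is non-negative. Since $\varphi(z)\le(z-1)^2/z$, the subtracted term is at most $4\eta^2/m_-$. ■

### 2.4 Safe Cash Vectors: Selecting $g$, $\lambda$, $\eta_0$, and $y_0$

At $v=c$ we have $Q_{ia}/v_i-1=-d_{ia}/c_i$. So there every wrong rule has $r_k\le-p_{\min}\Delta/\|c\|$, whatever the policy. By continuity there are $g,\theta>0$, depending only on the task, such that every wrong rule has
$$r_k\le-2g\quad\text{if }\|v-c\|\le\theta,\qquad\qquad r_k\le C\quad\text{on the box.}\tag{5}$$

The function $D(v)=\sum_ip^*_i\varphi(Q^*_i/v_i)$ is continuous and vanishes only at $v=c$. So we can choose $\lambda\ge\max(1,2/\mu)$, depending only on the task, so large that
$$r_k\le-2g+\lambda\mu D(v)\quad\text{on the box, for every wrong rule,}\tag{6}$$
$$z-1\le p_{\min}/4+\lambda\mu\,\varphi(z)\quad\text{for all }z>0.\tag{7}$$

The probability of a mistake in state $i$ is at most $y/v_i$. On the box, the right side of (4) is Lipschitz in $\pi$, and it equals $G(v,v)$ at the optimal policy. Lemma 2 therefore gives
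$$-\dot L\ \ge\ \mu D(v)-4\eta^2/m_--Cy\quad\text{on the box.}\tag{8}$$
Using this last $C$, choose positive $\eta_0\le\min(m_-/4,\theta/2)$ and $y_0\le\min(1,v_-/2)$ with
$$\lambda\,(4\eta_0^2/m_-+Cy_0)\le\min(g,\ p_{\min}/4).\tag{9}$$
Lemma 4 will reduce $\eta_0$ once more.

Define
$$Z=y\,e^{\lambda L},\qquad U=\{S\le S_0+2,\ y\le y_0\}.$$
Call a cash vector *safe* if $L$ is finite, $S<S_0+1$, and $Z<y_0$. The safe vectors form an open subset of $\Omega$. They lie in $U$, because $y\le Z$.

**Lemma 3** *Suppose $\eta\le\eta_0$. On $U$, every wrong rule has $\lambda\dot L+r_k\le-g$. A solution of (2) that starts safe stays safe, and has $Z(t)\le Z(0)e^{-gt}$.*

**Proof:** The first claim follows from (6), (8) and (9). It gives $\dot Z\le-gZ$ on $U$. Together with Lemma 1, this prevents a solution from leaving the safe set. ■

### 2.5 Solvent Starts

Call state $i$ *solvent* if its surplus $\delta_i=\bar Q_i-v_i$ is non-negative. Any state with $v_i\le m_-$ is solvent. So any cash vector can be made solvent everywhere by scaling it down, which leaves the policy unchanged.

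Suppose the rules are exactly the state-action pairs. Then (2) becomes
$$\dot v_i=\alpha_i\,\delta_i,\qquad \dot\pi_{ia}=\beta_i\,\pi_{ia}(Q_{ia}-\bar Q_i),\tag{10}$$
with evaluation rate $\alpha_i=p_i$ and adaptation rate $\beta_i=p_i/v_i$. The particular rates turn out not to matter.

**Theorem 1** *Under the Task Assumptions, let $\alpha_i(t)$ and $\beta_i(t)$ be any continuous non-negative functions with infinite integrals. Suppose a solution of (10) starts with every state solvent and every $\pi_{ia}>0$. Then $v$ rises monotonically to $c$, and $\pi$ converges to the optimal policy.*

**Proof:** Differentiating the surplus gives
$$\dot\delta_i=-\alpha_i\delta_i+\sum_jP^\pi_{ij}\gamma_j\alpha_j\delta_j+\beta_i\sum_a\pi_{ia}(Q_{ia}-\bar Q_i)^2 .$$
Along the solution, this is a linear system with non-negative off-diagonal coefficients and non-negative forcing. So $\delta$ stays non-negative, and $v$ is nondecreasing.

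Solvency and the definition of $c$ give $v_i-c_i\le\sum_jP^\pi_{ij}\gamma_j(v_j-c_j)$. Iterating this inequality at a fixed time gives $v\le c$. So $v$ has a limit $v^\infty$, and $Q$ has a limit $Q^\infty$.

The derivative of $\log(\pi_{ia}/\pi_{ia'})$ is $\beta_i(Q_{ia}-Q_{ia'})$. Hence $\pi_{ia}\to0$ unless $a$ maximizes $Q^\infty_{ia}$. It follows that $\delta_i\to\max_aQ^\infty_{ia}-v_i^\infty$. This limit is zero, because $\int\alpha_i\delta_i$ is finite. Thus $v^\infty=c$, and only optimal actions survive. ■

The bound $v\le c$ did not use the infinite integrals. So for the bucket brigade $\beta_i\ge p_{\min}/c_i$, and the theorem applies.

### 2.6 Staged Systems

Call the system *staged* if the states can be divided into nonempty stages $1,\dots,H$ so that:

- each rule matches states of one stage only;
- every possible transition $i\to j$ with $\gamma_j>0$ goes to a later stage.

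Let $\Gamma$ be any number such that $\sum_{i,a}p_iP^a_{ij}\le\Gamma p_j$ for all policies and all $j$. We can always take $\Gamma=A/p_{\min}$. If the environment replaces the chosen action by a uniformly random one with probability $s$, we can take $\Gamma=A/s$, however many states there are.

The *loss* in state $i$ is $\ell_i=\sum_a\pi_{ia}d_{ia}$.

**Theorem 2** *Under the Task Assumptions, suppose the system is staged and $\eta$-adequate, with $\eta\le m_-/4$. Every solution of (2) with positive initial cash satisfies*
$$\int_0^T\sum_ip_i\ell_i\,dt\ \le\ C\big(L(x(0))+\eta^2T\big)\qquad\text{for all }T,$$
*where $C$ depends only on $H$, $\Gamma$, $\Delta$, $m_-$ and $m_+$.*

**Proof:** In this proof constants depend only on those five numbers. Note that $b_i\le(H+1)m_+$.

Let $\psi(z)=z^2$ for $|z|\le1$, and $\psi(z)=2|z|-1$ otherwise. This function is convex, lies between $\min(z^2,|z|)$ and twice that minimum, and satisfies $\psi(2z)\le4\psi(z)$. Put
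$$\xi_i=v_i-b_i,\qquad E_i=\eta+\max_a|Q_{ia}(v)-Q_{ia}(c)| .$$
Then $|Q^*_i-b_i|\le E_i$. Also $E_i\le2\eta+\max_a\sum_jP^a_{ij}\gamma_j|\xi_j|$, so convexity gives
$$\psi(E_i)\le8\eta^2+2\sum_{a,j}P^a_{ij}\gamma_j\psi(\xi_j).\tag{11}$$

Let $L_h$ be the part of $L$ belonging to the rules of stage $h$. Identity (4) holds stage by stage, and can be written
$$-\dot L_h=\sum_{i\text{ in stage }h}p_i\Big(\frac{(v_i-b_i)(v_i-Q_i^*)}{v_i}+Q_i^*-\bar Q_i\Big).$$

First consider the fraction. If $|\xi_i|\ge2E_i$, it is at least $\xi_i^2/(2b_i+2|\xi_i|)$, which is at least $\kappa\psi(\xi_i)$ for a constant $\kappa>0$.

If $|\xi_i|<2E_i$, then $\psi(\xi_i)\le4\psi(E_i)$. The fraction is negative only when $v_i$ lies between $b_i$ and $Q_i^*$, and its modulus is then at most $\min(E_i^2/\mu,\,E_i)$. In both cases the fraction is at least $\kappa\psi(\xi_i)-C\psi(E_i)$.

Next, every mistake $a$ has $Q^*_i-Q_{ia}\ge d_{ia}-2E_i$. Therefore
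$$Q_i^*-\bar Q_i\ \ge\ \ell_i/2-(2E_i-\Delta/2)^+\ \ge\ \ell_i/2-C\psi(E_i).$$

Write $\Psi_h$ for the sum of $p_i\psi(\xi_i)$ over stage $h$. By (11) and the definition of $\Gamma$, there is a constant $C_1$ with
$$-\dot L_h\ \ge\ \tfrac12\sum_{i\text{ in stage }h}p_i\ell_i+\kappa\Psi_h-C_1\sum_{h'>h}\Psi_{h'}-C_1\eta^2 .$$
Multiply by $\Lambda^{h-1}$, where $\Lambda=1+2C_1/\kappa$, and sum over $h$. The earlier stages use up at most half of each term $\kappa\Lambda^{h-1}\Psi_h$. Integrating gives
$$L(x(T))+\int_0^T\sum_ip_i\big(\ell_i+\psi(\xi_i)\big)dt\ \le\ C\big(L(x(0))+\eta^2T\big).\tag{12}$$
■

Suppose $\eta=0$, the vector $x^\circ$ uses $J$ rules, and all $M\ge2$ rules start with cash $1/M$. Then $L(x(0))=O(J\log M)$, so the loss over all time is $O(J\log M)$. The number of states has no separate role in this bound. Our constant is, however, exponential in $H$.

### 2.7 Three Ways to Become Safe

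We now list the three conditions precisely. In each, every rule starts with positive cash.

> **(a)** Every state-action pair is a rule. The initial cash of these rules, taken by itself, makes every state solvent. Any other rules have sufficiently little initial cash.
>
> **(b)** The system is staged.
>
> **(c)** The wrong rules have sufficiently little initial cash.

"Sufficiently little" means below a positive threshold that depends on the task, the rule set, and the initial cash of the remaining rules. It does not depend on $\varepsilon$. In case (a) the rule set is automatically 0-adequate, and we let $x^\circ$ put $c_i$ on the optimal pair at state $i$.

**Lemma 4** *We can choose $\eta_0>0$, depending only on the task, so that if $\eta\le\eta_0$ and one of (a), (b), (c) holds, the solution of (2) becomes safe.*

**Proof:** (a) First give the other rules zero cash. By Theorem 1 the solution tends to $x^\circ$, so $Z\to0$. By Lemma 1 it is safe at some finite time. Safety is an open condition, so the same holds for nearby starting points.

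(c) First give the wrong rules zero cash. The start is still in $\Omega$, since adequacy implies that every state has a correct rule. Then $Z=0$ forever, and we argue as in (a).

(b) Once the solution is in the box, (5) and $\eta\le\theta/2$ give
$$r_k\le-2g+C\sum_ip_i\psi(\xi_i)$$
for every wrong rule. By (12),
$$\log x_k(T)+\lambda L(x(T))\le\text{const}-(2g-C\eta^2)T .$$
Here $C$ depends only on the task, since $H\le N$. Reduce $\eta_0$ so that $C\eta_0^2\le g$. Then $Z\to0$. ■

## 3 Probabilistic Bucket Brigade Convergence

With a constant step size, noise never dies away, and rare runs of transitions can carry the cash far from $x^\circ$. So following (2) for a bounded time is not enough. We follow it until $Z\le\varepsilon^2$, and then show that another mistake is unlikely ever to occur, wherever the cash wanders.

We write $x^{(n)}$ and $i_n$ for the cash and the state after $n$ steps, and $Z_n=Z(x^{(n)})$. Throughout this section $\eta\le\eta_0$, and limits are taken as $\varepsilon\to0$.

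### 3.1 Averaging

**Lemma 5** *Start with positive cash in a compact set $\mathcal K\subset\Omega$. Let $\tau$ be the first exit from $\mathcal K$, truncated at some $n_\varepsilon=O(\varepsilon^{-1}\log\varepsilon^{-1})$. Let $f(\cdot,i)$ and $\Phi$ be smooth on $\Omega$, and put $\bar f=\sum_ip_if(\cdot,i)$. Then*
$$\max_{n\le\tau}\Big|\varepsilon\sum_{t<n}\big(f(x^{(t)},i_t)-\bar f(x^{(t)})\big)\Big|\quad\text{and}\quad\max_{n\le\tau}\Big|\Phi(x^{(n)})-\Phi(x^{(0)})-\varepsilon\sum_{t<n}\dot\Phi(x^{(t)})\Big|$$
*tend to zero in probability, uniformly over starts. If $\mathcal K=U$, the second claim also holds for $\Phi=L$.*

**Proof:** A backer has $x_k\le u_{ia}$. So by (1), each step before $\tau$ changes $x$ by $O(\varepsilon)$.

The matrix $\hat P=I-P^\pi+\mathbf e^\top p$, where $\mathbf e$ is the row of ones, is nonsingular [14, Lemma 2]. Hence $w=\hat P^{-1}f$ is smooth in $x$ and satisfies $w-P^\pi w=f-\bar f$. The $t$-th summand equals
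$$\big[w(x^{(t)},i_t)-w(x^{(t+1)},i_{t+1})\big]+\big[w(x^{(t)},i_{t+1})-(P^\pi w)(x^{(t)},i_t)\big]+O(\varepsilon).$$
The first bracket telescopes, and the second is a bounded martingale difference. By Doob's inequality, the first maximum has expectation $O(\varepsilon+\varepsilon\sqrt{n_\varepsilon}+\varepsilon^2n_\varepsilon)$, which tends to zero.

The increment of $\Phi$ is $\varepsilon\sum_kx_k\,\partial_k\Phi\;r_k(x,i)$, plus a martingale difference of size $O(\varepsilon)$, plus $O(\varepsilon^2)$. So the second claim follows from the first and Doob's inequality.

On $U$, the optimal action is always backed by cash at least $v_i-y\ge v_-/2$. So each correct rule's cash changes by a factor $1+O(\varepsilon)$, and the same expansion holds for $L$. Its coefficients $x_k\partial_kL=x_k-x_k^\circ$ are smooth. ■

### 3.2 Making $Z$ Tiny

**Lemma 6** *Suppose the solution of (2) from a positive initial vector becomes safe. Given $q\in(0,1)$, there is a time $n_1=n_1(\varepsilon)$ such that, for small $\varepsilon$, we have $n_1\le3\log(1/\varepsilon)/(g\varepsilon)$, and $Z_{n_1}\le\varepsilon^2$ with probability at least $1-q-o(1)$.*

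**Proof:** By Lemmas 1 and 3, there is a time $T$ at which the solution has $S\le S_0$ and $Z<qy_0/3$. Let $n_0=\lfloor T/\varepsilon\rfloor$. Apply Lemma 5 to the coordinates, on a compact neighborhood of the solution up to time $T$, and use Gronwall's inequality. This shows that $x^{(n_0)}\to x(T)$ in probability. So we may assume that $S\le S_0+1$ and $Z\le qy_0/3$ at step $n_0$.

Put $n_1=n_0+\lceil2\log(1/\varepsilon)/(g\varepsilon)\rceil$. Let $\tau$ be the first exit from $U$ after $n_0$, truncated at $n_1$.

Apply Lemma 5 to $S$. Since $\dot S<0$ above $S_0$, no excursion of $S$ above $S_0+1$ gains more than $o(1)$. So with probability $1-o(1)$ we have $S<S_0+2$ up to and including step $\tau$.

For each wrong rule, the process
$$Y_k^{(n)}=x_k^{(n)}\Big/\prod_{n_0\le t<n}\big(1+\varepsilon r_k(x^{(t)},i_t)\big)$$
is a positive martingale. By the maximal inequality, with probability at least $1-q$ the sum of these martingales never exceeds $y(x^{(n_0)})/q$.

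By Lemmas 3 and 5, with probability $1-o(1)$ we have
$$\lambda L(x^{(n)})-\lambda L(x^{(n_0)})+\varepsilon\sum_{n_0\le t<n}r_k(x^{(t)},i_t)\ \le\ 1-g\varepsilon(n-n_0)$$
for every wrong rule and all $n_0\le n\le\tau$. On these events, the inequality $1+z\le e^z$ gives
$$Z_n\ \le\ (e/q)\,Z_{n_0}\,e^{-g\varepsilon(n-n_0)}\ <\ y_0\,e^{-g\varepsilon(n-n_0)} .$$
Thus the cash is still in $U$ at step $\tau$. So $\tau=n_1$, and $Z_{n_1}\le\varepsilon^2$. ■

### 3.3 Good and Bad Epochs

The *obedient process* always takes the optimal action and changes cash by (1). Its states form a Markov chain with the fixed matrix $P^*$.

**Lemma 7** *Put $g_1=p_{\min}/10$. With probability $1-o(1)$, uniformly over all initial states and all positive initial cash vectors, the obedient process satisfies*
$$Z_n\le2Z_0\,e^{-g_1\varepsilon n/2}\qquad\text{for every }n\ge0 .$$

**Proof:** Fix a wrong rule $k$, and put $W=\lambda L+\log x_k$. Let $u_i$ be the cash backing the optimal action in state $i$, and let $\chi^*_k(i)$ indicate that $k$ is among its backers. Put
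$$R_{ij}=(m^*_i+\gamma_jv_j)/u_i .$$

On transition $i\to j$, the cash of a correct rule $k'$ is multiplied by at least $(1-\varepsilon\chi_{k'}(j))(1+\varepsilon\chi_{k'}(i)R_{ij})$. So the change in $L$ is at most
$$\varepsilon m^*_i-\varepsilon(1-\gamma_j)v_j-b_j\log(1-\varepsilon)-b_i\log(1+\varepsilon R_{ij}).\tag{13}$$
The change in $\log x_k$ is at most $\log(1+\varepsilon R_{ij})$. It is also at most $\varepsilon(\chi_k^*(i)R_{ij}-\chi_k(j))$.

Let $C_0=\lambda(m_++2\|b\|)$. Since $\lambda b_i\ge2$ and $\lambda\ge1$, for $\varepsilon\le1/2$ the change in $W$ is at most
$$\varepsilon C_0-\varepsilon(1-\gamma_j)v_j-\log(1+\varepsilon R_{ij}).\tag{14}$$

Divide time into epochs of $B$ steps. Put $F_{ij}=p_i^*P^*_{ij}$, and let $\hat F_{ij}$ be the frequency of $i\to j$ in an epoch. Let $\omega=\min(1/2,\ p_{\min}/(16C_0))$. Call the epoch *good* if $|\hat F_{ij}-F_{ij}|\le\omega F_{ij}$ for all $i,j$.

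By the ergodic theorem we can fix $B$, independent of $\varepsilon$, so that from any state the next epoch is bad with probability at most $\rho=g_1/(4C_0+4)$. Put $K=2B(C_0+1)$, and assume $\varepsilon K\le1$. We claim that for small $\varepsilon$ every good epoch lowers $W$ by at least $\varepsilon Bg_1$.

*Case 1: some step has $R_{ij}\ge K$ or $(1-\gamma_j)v_j\ge K$.* By (14) and $\log(1+\varepsilon K)\ge\varepsilon K/2$, the epoch changes $W$ by at most $\varepsilon BC_0-\varepsilon K/2=-\varepsilon B$.

*Case 2: there is no such step.* Every cash balance changes by a factor $1+O(\varepsilon)$ during the epoch, with a constant depending only on $B$ and $K$. The values of $R_{ij}$ and $(1-\gamma_j)v_j$ that occur are below $K$. So we may compute them from the epoch's initial cash, with error $O(\varepsilon)$. By (13), the change in $W$ is at most
$$\varepsilon B\sum_{ij}\hat F_{ij}(f^+_{ij}-f^-_{ij})+O(\varepsilon^2),$$
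where
$$f^+_{ij}=\lambda(m^*_i+b_j),\qquad f^-_{ij}=\lambda(1-\gamma_j)v_j+\big(\lambda b_i-\chi^*_k(i)\big)R_{ij}+\chi_k(j).$$
Both are non-negative, and $f^+_{ij}\le C_0$.

With the exact frequencies, stationarity gives
$$\sum_{ij}F_{ij}(f^+_{ij}-f^-_{ij})=-\lambda G(u,v)+\sum_ip^*_i\chi^*_k(i)\Big(\frac{Q_i^*}{u_i}-1\Big)-\sum_ip^*_i\big(\chi_k(i)-\chi_k^*(i)\big).$$
By Lemma 2, (7) and (9), the first two terms total at most $p_{\min}/2$. The last sum is at least $p_{\min}$, because $k$ is wrong. So the whole expression is at most $-p_{\min}/2$.

Since the epoch is good,
$$\sum_{ij}\hat F_{ij}(f^+_{ij}-f^-_{ij})\ \le\ -(1-\omega)p_{\min}/2+2\omega C_0\ \le\ -p_{\min}/8 .$$
This proves the claim.

By (14), any epoch or part of an epoch raises $W$ by at most $\varepsilon BC_0$. Let $\nu_s$ count the bad epochs among the first $s$. By Hoeffding's lemma, $\exp\big(8\rho(\nu_s-2\rho s)\big)$ is a supermartingale. So with probability at least $1-\exp(-8\rho/\sqrt\varepsilon)$, we have $\nu_s\le2\rho s+\varepsilon^{-1/2}$ for every $s$.

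On that event, the first $s$ epochs change $W$ by at most
$$-\varepsilon Bg_1s+\varepsilon B(C_0+1)\nu_s\ \le\ -\varepsilon Bg_1s/2+O(\sqrt\varepsilon).$$
The event does not depend on $k$. Exponentiate and sum over the wrong rules. ■

### 3.4 The Last Mistake

Keep only the terms of $L$ that belong to backers of the optimal action in state $i$. Concavity of the logarithm gives
$$L\ \ge\ b_i\varphi(u_i/b_i)\ \ge\ b_i\big(\log(b_i/u_i)-1\big).$$
Since $\lambda b_i\ge1$, the probability of a mistake in state $i$ is at most
$$y/u_i\ \le\ eZ/\mu .\tag{15}$$

Suppose $Z_{n_1}\le\varepsilon^2$. Run the obedient process from step $n_1$, and draw an independent uniform random number at each step. The probabilistic bucket brigade can be coupled to follow it until the first step at which that number falls below the probability of a mistake.

Condition on an obedient path satisfying Lemma 7. By (15), the probability that such a step ever occurs is at most
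$$\frac{2e\varepsilon^2}{\mu}\sum_{n\ge0}e^{-g_1\varepsilon n/2}=O(\varepsilon).$$
If it never occurs, there are no further mistakes, and $y\le Z$ tends to zero exponentially.

Lemma 4 supplies the hypothesis of Lemma 6, and $q$ in Lemma 6 was arbitrary. We have proved the following.

**Theorem 3** *For every task satisfying the Task Assumptions there are numbers $\eta_0>0$ and $C$ with this property. Take any finite $\eta_0$-adequate rule set and any positive initial cash vector for which one of conditions (a), (b), (c) of subsection 2.7 holds. Run the bucket brigade (1) from any state with constant step size $\varepsilon$. As $\varepsilon\to0$, the probability tends to 1 that both of the following happen.*

1. *Every action after step $C\varepsilon^{-1}\log(1/\varepsilon)$ is optimal.*
2. *The cash of every wrong rule tends to zero exponentially.*

## 4 Extensions

### 4.1 Maximizing Average Payoff

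Westerdale shows that the undiscounted bucket brigade is biased when given raw payoffs of nonzero mean, unless cash is withdrawn in proportion to the stationary probabilities [14, subsection 4.2]. His remedies require an estimate of the average payoff or of those probabilities.

For adaptation we can do without either estimate. Let all discounts equal $\gamma$. For each deterministic policy, $1-\gamma$ times its discounted values tends to its average payoff as $\gamma\to1$. There are finitely many such policies. So for $\gamma$ close enough to 1, the optimal policy also maximizes the average payoff.

If the Task Assumptions hold for such a $\gamma$, case (a) of Theorem 3 finds this policy from raw payoffs. The theorem says nothing about $\gamma=1$ itself.

### 4.2 Can We Drop All Three Conditions?

For the deterministic bucket brigade we cannot, even with exact adequacy and a solvent start.

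Take two states, two actions, both discounts $9/10$, and a small $s>0$.

- Action I pays 10. It leads to state 2 with probability $1-s$, and to state 1 otherwise.
- Action II pays 9 in state 1 and 3 in state 2. It keeps the current state with probability $1-s$, and switches otherwise.

Action I is optimal, and $c=(100,100)$. Use three rules: one backs I in both states, and the other two back II in one state each. This rule set is 0-adequate.

When the correct rule has no cash, $p=(\tfrac12,\tfrac12)$ and (2) is a stable linear equation for $v$. Its equilibrium tends to $(90,30)$ as $s\to0$. There $Q_1^*$ and $Q_2^*$ tend to 37, so the growth rate of the correct rule tends to
$$\tfrac12\Big(\tfrac{37}{90}+\tfrac{37}{30}\Big)-1=-\tfrac8{45}.$$

The Jacobian is block triangular, so for small $s$ the equilibrium is asymptotically stable in all three coordinates. Its basin is open and contains every start at which the correct rule has no cash. The basin therefore contains positive solvent starts. From these, (2) converges to the worst policy.

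### 4.3 Can We Let Only the Winner Pay?

Take one state, discount zero, and one rule per action. If only the chosen rule pays, the averaged equation is $\dot x_a=\pi_a(m_a-x_a)$. Each balance tends to its own payoff, so every action keeps a positive probability. This is the probability matching discussed by Goldberg [8].

Charging the losers removes that equilibrium. It is the source of the term $-p_{\min}$ in the proof of Lemma 7.

## 5 So What Is Now Known?

Under the hypotheses of Theorem 3, a single cash balance per rule can serve as both value estimate and policy. Payments that conserve cash, apart from payoff and discount, then remove every wrong rule. This includes overgeneral rules that are right in all states but one.

Several questions remain open. We have no useful bound on how small $\varepsilon$ must be, and $\eta_0$ may be very small. We do not know whether Theorem 1 needs solvency when the rates are those of the bucket brigade. Our strong connectedness assumption sets aside the problem of exploration. Message lists and genetic rule discovery are outside the model.
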